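\documentclass[a4paper,11pt,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cB}{\overline{B}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lm}{L^*_{min}}
\newcommand{\LM}{L^*_{max}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{A Short Proof of Volume Doubling and the Local Poincar\'e Inequality on Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two main theorems of G\"obel and Blanchard on $\eps$-neighborhood graphs sampled from a compact submanifold of $\R^K$: the volume doubling condition (VD) and the local Poincar\'e inequality (LPI). Both follow deterministically from one counting lemma. For (VD) we compare two concentric balls, and for (LPI) we run Poincar\'e's segment argument directly on the sample. The constants are no larger than the original ones. The lower bound on the number of points in a ball, the additional condition on the sample size, and all but one of the failure probabilities are no longer needed.
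\end{abstract}

\section{Introduction}

This note is about two regularity properties of neighborhood graphs built on a random sample. Such graphs are used when high-dimensional data are believed to lie on an unknown submanifold $\M$ of low dimension. One joins the observations that are within Euclidean distance $\eps$ of each other and lets the graph stand in for $\M$ \cite{TdSL00,Ber00,BN03}. Volume doubling (VD) and the local Poincar\'e inequality (LPI) matter here because they are the principal hypotheses of Gaussian heat kernel bounds on graphs \cite{Del99,BC16}.

G\"obel and Blanchard \cite{GB19} proved both properties with high probability, uniformly over balls and with explicit constants. For (VD) they combine the distance approximation theorem of \cite{Ber00} with a deviation bound that is uniform over all sample centers and all radii. For (LPI) they map each ball to a cube, cut the cube into cells, control the number of points in every cell, and invoke the load estimate for random Hamming paths from \cite{vLRH14}. A union bound over the balls concludes the proof.

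Related estimates have since been developed for nonparametric regression \cite{RR25} and for spectral convergence \cite{GLV25}. Several recent works transfer results from the continuum to the sample: Sobolev inequalities on Euclidean domains in \cite{MvG26}, and heat kernel estimates on manifolds in \cite{GTG26}. The closest to our subject is Divol \cite{Div26}. He uses a stability theorem under transport-type perturbations to show that, on a general metric space, the empirical measure inherits doubling and a coarse Poincar\'e inequality from the sampling measure. His gradient is a maximum over a neighborhood rather than a sum over edges.

Our contribution is a direct proof of Theorems~2.4 and~2.9 of \cite{GB19}. It uses no partition into cells, no transport plan and no continuum Poincar\'e inequality, and its only concentration estimate is the binomial Chernoff bound. It rests on two observations.
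\begin{enumerate}
\item It is unnecessary to count points around every center. By Markov's inequality, the centers where counting fails form a set of such small measure that it contains no ball of radius $\eps/16$. So every point has a good center nearby.
\item A point of a segment, together with its relative position and the farther endpoint, determines the nearer endpoint, and errors are at most doubled. If paths follow straight segments in a chart, this bounds the load of an edge in a few lines.
\end{enumerate}
The underlying ideas are classical. The first is a first-moment argument. The second is the mechanism of Poincar\'e's proof for convex domains, as presented in \cite[Section~1]{KL24}. Bounding a variance through paths is the method of \cite{DS91}. Random intermediate vertices were used for geometric graphs in \cite{Boy05,vLRH14}, and bi-Lipschitz charts in \cite{vLRH14,GB19}. The distance estimates follow \cite{Ber00}, and we prove what we need of them.

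Section~\ref{sec:main} states the results and compares them with the original ones. Section~\ref{sec:prelim} contains the distance estimate and the counting lemma. We prove (VD) in Section~\ref{sec:vd} and (LPI) in Section~\ref{sec:lpi}.

\section{Main results}\label{sec:main}

\subsection{Setting and notation}

Let $\M\subset\R^K$ be a submanifold with geodesic distance $\rho$ and a Borel probability measure $\mu$. We write $B(x,t)$ and $\cB(x,t)$ for its open and closed geodesic balls, $i(\M)$ for its injectivity radius, and $\|\cdot\|$ for the Euclidean norm.

The $\eps$-graph on $\V=\{X_1,\dots,X_n\}\subset\M$ joins two different vertices, written $x\sim y$, when $\|x-y\|\le\eps$. Its shortest-path distance $\rho_{SP}$ counts edges, and the corresponding balls are $B_{SP}(x,r)$ and $\cB_{SP}(x,r)$. The empirical measure is $\eta_1(W)=|\V\cap W|/n$. The degree measure $\eta_2$ is the probability measure on $\V$ proportional to $\deg$. For $f:\V\to\R$ and $W\subset\V$ we put
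\[
\mathcal{D}_W(f):=\sum_{x\in W}\ \sum_{y\in W,\ y\sim x}(f(x)-f(y))^2 .
\]

\subsection{Assumptions and asymptotics}

We use the hypotheses of \cite{GB19}, with the same labels.
\begin{description}
\item[A1] $\M$ is a smooth compact submanifold of dimension $k\ge1$ without boundary. It is connected, so that $\rho$ is a metric. We denote by $1/r_0$ the maximum of $\|\ddot\gamma\|$ over unit-speed geodesics $\gamma$, and by $s_0$ the supremum of those $s$ for which $\|x-y\|<s$ implies $\rho(x,y)\le\pi r_0$.
\item[A2] $G$ is the $\eps$-graph on $n$ independent points with law $\mu$.
\item[A3] For some $\lambda_1,\lambda_2,\xi_1\in(0,1)$, and with $u:=\inf_{z\in\M}\mu(B(z,\lambda_2\eps/16))>0$,
\[
\eps<\min\Big(s_0,\ \tfrac{2}{\pi}r_0\sqrt{24\lambda_1}\Big)
\qquad\text{and}\qquad
n\ge\frac{-\ln(\xi_1u)}{u}.
\]
\item[S1] $0<\mu(B(x,2t))\le2^v\mu(B(x,t))$ for all $x\in\M$ and $t>0$.
\item[S1*] $c_lt^k\le\mu(B(x,t))\le c_ut^k$ for all $x\in\M$ and $0<t\le\diam\M$, where $0<c_l\le c_u$.
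\item[S2] The sectional curvature is at most $\Lambda$, and $r_\bullet:=\min\big(i(\M)/2,\ \pi/(2\sqrt\Lambda)\big)$.
\end{description}
The \emph{standard asymptotics} is the regime in which S1* holds, $\eps\to0$ and $n\eps^k/\ln n\to\infty$. As in \cite{GB19}, the constant in (LPI) is expressed through Lipschitz constants of charts.

\begin{defi}\label{def:chart}
The constants $0<\Lm\le\LM$ are \emph{admissible} if, for all $x\in\M$ and $0<R<r_\bullet$, there is a bijection $h:\cB(x,R)\to[0,1]^k$ with
\begin{equation}\label{eq:chart}
\Lm\,\rho(y,y')\le R\,\|h(y)-h(y')\|\le\LM\,\rho(y,y')\qquad\text{for all }y,y'\in\cB(x,R).
\end{equation}
\end{defi}

Admissible constants exist by Lemma~\ref{lem:chart}, and our results hold for every admissible pair. We abbreviate
\[
\theta:=\min\Big(\frac\pi2,\frac1{1-\lambda_1}\Big),\qquad
\kappa:=\frac{c_u}{c_l},\qquad
L:=\frac{\LM}{\Lm},\qquad
A:=\frac{\sqrt k}{\Lm}.
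\]
Note that $A\ge2$. Indeed, since $2R<i(\M)$, the ball in \eqref{eq:chart} contains two points at distance $2R$, while the cube has diameter $\sqrt k$.

\subsection{Statement of the results}

\begin{theorem}[VD]\label{thm:vd}
Assume A1, A2, A3 and S1. With probability at least $1-\xi_1$, for all $x\in\V$ and all $r>1$,
\[
\eta_1(B_{SP}(x,2r))\le2^{4+3v}\,\eta_1(B_{SP}(x,r)).
\]
\end{theorem}

The same bound follows for closed balls with $r\ge1$, since these are open balls of slightly larger radius. It also holds for $\eta_2$ once the constant is multiplied by $\max\deg/\min\deg$.

\begin{theorem}[LPI]\label{thm:lpi}
Assume A1, A2, A3, S1* and S2, and let $\Lm,\LM$ be admissible. With probability at least $1-\xi_1$, for all $x_0\in\V$, all $1\le r<r_\bullet/(\theta\eps)$ and all $f:\V\to\R$,
\begin{equation}\label{eq:lpi}
\sum_{x\in\cB_{SP}(x_0,r)}(f(x)-\overline f)^2\deg(x)\le C\,r^2\,\mathcal{D}_{\cB_{SP}(x_0,4r)}(f).
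\end{equation}
Here $\overline f$ is the degree-weighted mean of $f$ on $\cB_{SP}(x_0,r)$, and
\[
C=128\,\theta^{2k+2}\kappa^2A^2(16L)^{2k}.
\]
\end{theorem}

\begin{cor}\label{cor:asym}
Assume A1, A2, S2 and the standard asymptotics, and fix $\lambda_1\in(0,1)$ and $\alpha>0$. For large $n$, with probability at least $1-n^{-\alpha}$, the graph satisfies \eqref{eq:lpi}, and both $\eta_1$ and $\eta_2$ are doubling at all radii $r>1$. The constants do not depend on $n$.
\end{cor}

\subsection{Comparison with the original statements}

This subsection only checks that the original theorems follow with their constants. It is not used in the proofs.

Theorem~2.4 of \cite{GB19} holds with probability $1-\xi_1-\xi_2$, for balls containing at least $8\ln(3n^2/\xi_2)$ vertices. Its doubling exponent is
\[
\log_26+\Big\lceil4+\log_2\frac{1+\lambda_2}{1-\lambda_1}\Big\rceil v\ \ge\ \log_26+5v .
\]
This exceeds $4+3v$ because $v\ge1$. To see that $v\ge1$, place $2^l$ disjoint balls of radius $2^{-l-1}\diam\M$ along a geodesic realizing the diameter. By S1 each has mass at least $2^{-(l+2)v}$, so $l\le(l+2)v$ for every $l$.

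Theorem~2.9 of \cite{GB19} holds with probability $1-\xi_1-n^2\xi_4$ for a certain $\xi_4>0$, under further conditions on $n$ and $\eps$. Its radii satisfy $1\le r<(1-\lambda_1)r_\bullet/\eps$, so they lie in our range. Its dilation factor is $4\frac{1+\lambda_2}{1-\lambda_1}+1>4$. Its constant is, for $\delta\in(0,1)$,
\[
\hat C=\frac{\kappa^2}{(1-\lambda_1)^{2k+2}}\Big(\frac{1+\delta}{1-\delta}\Big)^2(1+w)^2k^2\Big(\frac{2\sqrt{k+3}}{\Lm}\Big)^{k+2},
\quad w=2\kappa\,\frac{1+\delta}{1-\delta}\big(4L\sqrt{k+3}\big)^k .
\]
We have $w^2\ge4\cdot64^kL^{2k}$. Since $A\ge2$ and $(1+3/k)^k\ge4$, we also have
\[
k^2\Big(\frac{2\sqrt{k+3}}{\Lm}\Big)^{k+2}=4k(k+3)A^2\,(2A)^k\Big(1+\frac3k\Big)^{k/2}\ge32\cdot4^kA^2 .
\]
Multiplying these bounds gives $\hat C\ge C$.

\section{Preliminaries: distances and counting points}\label{sec:prelim}

From now on A1, A2 and A3 are in force. If $\diam\M\le\eps$, then $G$ is complete, Theorem~\ref{thm:vd} is trivial, and the range of radii in Theorem~\ref{thm:lpi} is empty. We therefore assume $\diam\M>\eps$.

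\subsection{Distance approximation}

\begin{lemma}\label{lem:dist}
If every ball $B(p,\eps/4)$, $p\in\M$, contains a vertex, then for all $x,y\in\V$,
\[
\frac{\rho(x,y)}{\theta\eps}\le\rho_{SP}(x,y)\le\max\Big(1,\frac{2\rho(x,y)}{\eps}\Big).
\]
\end{lemma}

\begin{proof}
For the lower bound it suffices to show that $x\sim y$ implies $\ell:=\rho(x,y)\le\theta\eps$. As $\eps<s_0$, we have $\ell\le\pi r_0$. Let $\gamma:[-\ell/2,\ell/2]\to\M$ be a unit-speed geodesic from $x$ to $y$. The angle between $\dot\gamma(t)$ and $\dot\gamma(0)$ is at most $|t|/r_0$, so
\[
\eps\ge\langle y-x,\dot\gamma(0)\rangle\ge\int_{-\ell/2}^{\ell/2}\cos(t/r_0)\,dt=2r_0\sin\frac{\ell}{2r_0}.
\]
From $\sin t\ge2t/\pi$ on $[0,\pi/2]$ we get $\ell\le\pi\eps/2<r_0\sqrt{24\lambda_1}$. Then $\sin t\ge t-t^3/6$ gives $\eps\ge\ell\big(1-\ell^2/(24r_0^2)\big)\ge(1-\lambda_1)\ell$.

For the upper bound, note that vertices at geodesic distance at most $\eps$ are equal or adjacent. Suppose $\rho(x,y)>\eps$. Go a distance $3\eps/4$ along a minimizing geodesic from $x$ to $y$, and pick a vertex within $\eps/4$ of the point reached. This vertex is adjacent to $x$ and closer to $y$ by at least $\eps/2$. Repeat until the distance to $y$ is at most $\eps$, say after $s$ moves. The last move started at distance more than $\eps$ from $y$, so $\rho(x,y)-(s-1)\eps/2>\eps$. Hence $\rho_{SP}(x,y)\le s+1<2\rho(x,y)/\eps$.
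\end{proof}

\subsection{Counting points}

Put $a:=\eps/16$ and $B_j(z):=B(z,(2j-1)a)$ for integers $j$. We call $z\in\M$ \emph{good} if
\begin{equation}\label{eq:good}
\eta_1(B_j(z))\ge\tfrac18\mu(B_j(z))\ \text{ for all }j\ge2,
\qquad
\eta_1(B_j(z))\le2\mu(B_j(z))\ \text{ for all }j\ge9 .
\end{equation}
Let $\Omega$ be the event that the set of points that are not good has $\mu$-measure less than $u$. The next lemma is the only place where the randomness of the sample enters.

\begin{lemma}\label{lem:good}
We have $\Prob(\Omega)\ge1-\xi_1$. On $\Omega$, every ball $B(p,a)$ contains a good point and every ball $B(p,\eps/4)$ contains a vertex.
\end{lemma}

\begin{proof}
Open balls of radius $a$ have mass at least $u$. They are disjoint when their centers are spaced $2a$ apart along a minimizing geodesic. Since $\diam\M>16a$, nine such balls fit in $\M$, and A3 gives
\[
q:=e^{-nu}\le\xi_1u\le1/9 .
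\]
Fix $z\in\M$. If $B_j(z)=\M$, both inequalities in \eqref{eq:good} hold for this $j$. Otherwise, $j$ such balls fit in $B_j(z)$, along a minimizing geodesic from $z$ to a point outside. In that case $\mu(B_j(z))\ge ju$.

A binomial variable $Y$ with mean $\nu$ satisfies $\E\,t^Y\le e^{\nu(t-1)}$ for $t>0$. Markov's inequality with $t=1/8$ and $t=2$ gives the Chernoff bounds $\Prob(Y\le\nu/8)\le e^{-3\nu/5}$ and $\Prob(Y\ge2\nu)\le e^{-\nu/3}$. Applying them to $Y=n\eta_1(B_j(z))$, we obtain
\[
\Prob(z\text{ is not good})\le\sum_{j\ge2}q^{3j/5}+\sum_{j\ge9}q^{j/3}
=q\Big(\frac{q^{1/5}}{1-q^{3/5}}+\frac{q^2}{1-q^{1/3}}\Big)\le q,
\]
because the bracket increases with $q$ and is less than $0.91$ at $q=1/9$.

By Fubini's theorem, the set of points that are not good has expected measure at most $q$. Markov's inequality yields $\Prob(\Omega^c)\le q/u\le\xi_1$. On $\Omega$ this set is too small to contain $B(p,a)$, so there is a good $z\in B(p,a)$. Finally, $B(p,\eps/4)\supset B_2(z)$, and $B_2(z)$ contains a vertex by \eqref{eq:good}.
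\end{proof}

\section{Proof of the volume doubling result}\label{sec:vd}

\begin{proof}[Proof of Theorem~\ref{thm:vd}]
We work on $\Omega$. Let $m:=\lceil r\rceil\ge2$ and choose a good point $z\in B(x,a)$. By Lemma~\ref{lem:dist} and $\theta<2$,
\begin{align*}
B_{SP}(x,r)=B_{SP}(x,m)&\supset\V\cap B(x,8ma)\supset\V\cap B^-, & B^-&:=B(z,(8m-1)a),\\
B_{SP}(x,2r)&\subset B(x,32(2m-1)a)\subset B^+, & B^+&:=B(z,(64m-31)a).
\end{align*}
The lower bound in \eqref{eq:good} applies to $B^-$ and the upper bound to $B^+$. The ratio of their radii is less than $8$, so three applications of S1 give
\[
\eta_1(B_{SP}(x,2r))\le2\mu(B^+)\le2^{1+3v}\mu(B^-)\le2^{4+3v}\eta_1(B_{SP}(x,r)).\qedhere
\]
\end{proof}

\section{Local Poincar\'e inequality}\label{sec:lpi}

\subsection{Reduction to a deterministic inequality}

The sample enters only through the two numbers
\[
N:=\min_{p\in\M}|\V\cap B(p,\eps/4)|,\qquad D:=\max_{p\in\M}|\V\cap\cB(p,\theta L\eps)| .
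\]

\begin{theorem}\label{thm:det}
Let $\Lm,\LM$ be admissible and suppose $N\ge1$. Then \eqref{eq:lpi} holds for all $x_0$, $r$, $f$ as in Theorem~\ref{thm:lpi}, with $C$ replaced by $\frac12\big(\frac52\theta AD/N\big)^2$.
\end{theorem}

We first draw the consequences and check that charts exist. The proof of Theorem~\ref{thm:det} is in Section~\ref{sec:paths}.

\begin{remark}\label{rem:ahlfors}
The upper bound in S1* extends to radii larger than $d:=\diam\M$. The set $\M\setminus B(x,d)$ lies in the image of a $(k-1)$-sphere under $\exp_x$. It can thus be covered by $O(t^{1-k})$ balls of radius $t$, and letting $t\to0$ shows that it is $\mu$-null. Hence $1=\mu(B(x,d))\le c_ud^k$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lpi}]
We work on $\Omega$. Given $p\in\M$, choose a good $z\in B(p,a)$, and put $t:=\theta L\eps\ge16a$. Then $B(p,\eps/4)\supset B(z,3a)$. Moreover $\cB(p,t)\subset B(z,t+a)\subset B_j(z)$ for some $j\ge9$ with $(2j-1)a\le t+3a\le19\theta La$. By \eqref{eq:good} and S1*,
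\begin{equation}\label{eq:ND}
N\ge\tfrac18nc_l(3a)^k,\qquad D\le2nc_u(19\theta La)^k .
\end{equation}
Since $\frac52\cdot\frac{19}3<16$, it follows that $\frac52D/N\le16\kappa(16\theta L)^k$. Theorem~\ref{thm:det} now gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asym}]
Fix $\lambda_2\in(0,1)$. By S1* we have $nu/\ln n\to\infty$, so A3 holds with $\xi_1=n^{-\alpha}$ for large $n$. Also, S1 holds with $2^v=2^k\kappa$. Both theorems hold on the same event $\Omega$. On that event all degrees lie between $N-1$ and $D$, so $\max\deg/\min\deg$ stays bounded by \eqref{eq:ND}.
\end{proof}

\begin{lemma}\label{lem:chart}
There are admissible constants that depend only on $\M$.
\end{lemma}

\begin{proof}
Write $i=i(\M)$. By compactness there is a $c\ge4$ that bounds, for every $x$, the differential of $\exp_x$ on $\{\|w\|\le i/2\}$ and that of $\exp_x^{-1}$ on $\cB(x,3i/4)$. So $\exp_x$ is $c$-Lipschitz on the former set. Its inverse is $c$-Lipschitz on $\cB(x,i/2)$: two points at distance at most $i/4$ are joined by a minimizing geodesic inside $\cB(x,3i/4)$, and for other pairs it suffices that the images are at most $i$ apart.

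Thus $R^{-1}\exp_x^{-1}$ maps $\cB(x,R)$ onto the closed unit ball of $\R^k$ and satisfies \eqref{eq:chart} with constants $1/c$ and $c$. Compose it with a fixed bi-Lipschitz map of that ball onto $[0,1]^k$, for instance $w\mapsto w\|w\|/\|w\|_\infty$ (with $0\mapsto0$) followed by an affine map.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:paths}

The graph is now fixed, and $\Prob$ and $\E$ refer to a random path in it. Put
\[
W:=\cB_{SP}(x_0,r),\qquad W':=\cB_{SP}(x_0,4r),\qquad R:=\theta\eps r<r_\bullet,\qquad m:=\lceil2\theta Ar\rceil .
\]
Since $\theta Ar\ge2$, we have $4\le m\le\frac52\theta Ar$. By Lemma~\ref{lem:dist}, $W\subset\cB(x_0,R)$ and every degree is at most $D$. Let $h$ be a chart of $\cB(x_0,R)$ as in \eqref{eq:chart}.

\paragraph{Step 1: a random path along a segment.}
For $x,y\in W$ and $0\le j\le m$ let
\[
z_j(x,y):=h^{-1}\Big(\big(1-\tfrac jm\big)h(x)+\tfrac jm\,h(y)\Big).
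\]
By \eqref{eq:chart}, consecutive points are at distance at most $AR/m\le\eps/2$. Choose $P_0$ and $P_m$ independently and uniformly in $W$. Given these, choose the vertices $P_j$, $0<j<m$, independently and uniformly in $\V\cap B(z_j(P_0,P_m),\eps/4)$.

Then $\rho(P_j,P_{j+1})\le\eps$, so $P_j$ and $P_{j+1}$ are equal or adjacent. Moreover $\rho(x_0,P_j)\le R+\eps/4\le2\eps r$, because $\theta\le\pi/2$ and $r\ge1$. By Lemma~\ref{lem:dist} the path stays in $W'$.

\paragraph{Step 2: the load of an edge.}
We claim that for every $j$ and every vertex $b$,
\begin{equation}\label{eq:vertex}
\Prob(P_j=b)\le\frac{D}{N|W|}.
\end{equation}
For $j\in\{0,m\}$ this holds because $N\le D$. By the symmetry between the two endpoints, it remains to treat $m/2\le j<m$. Condition on $P_0=x$. Then $P_j=b$ is possible only if $P_m$ belongs to
\[
S:=\{y\in W:\ \rho(z_j(x,y),b)<\eps/4\}.
\]
For $y,y'\in S$, \eqref{eq:chart} gives
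\[
\Lm\,\rho(y,y')\le R\,\|h(y)-h(y')\|=\frac mj\,R\,\big\|h(z_j(x,y))-h(z_j(x,y'))\big\|\le2\LM\cdot\frac\eps2 .
\]
So $S$ has diameter at most $L\eps$, and therefore $|S|\le D$. Given both endpoints, $P_j=b$ has probability at most $1/N$. This proves \eqref{eq:vertex}.

For $0\le j<m$, one of the indices $j$, $j+1$ lies strictly between $0$ and $m$. Given the rest of the path, the vertex with that index takes each value with probability at most $1/N$. Applying \eqref{eq:vertex} to the other index, we get for all vertices $b,b'$
\begin{equation}\label{eq:edge}
\Prob(P_j=b,\ P_{j+1}=b')\le\frac{D}{N^2|W|}.
\end{equation}

\paragraph{Step 3: summation.}
Let $f_W$ be the unweighted mean of $f$ on $W$. By the Cauchy--Schwarz inequality, Step~1 and \eqref{eq:edge},
\begin{align}
\sum_{x\in W}(f(x)-f_W)^2&=\frac{|W|}2\,\E\big(f(P_0)-f(P_m)\big)^2\notag\\
&\le\frac{|W|\,m}2\sum_{j=0}^{m-1}\E\big(f(P_j)-f(P_{j+1})\big)^2
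\le\frac{m^2D}{2N^2}\,\mathcal{D}_{W'}(f).\label{eq:count}
\end{align}
The mean $\overline f$ minimizes the degree-weighted sum of squared deviations, and all degrees are at most $D$. Hence
\[
\sum_{x\in W}(f(x)-\overline f)^2\deg(x)\le D\sum_{x\in W}(f(x)-f_W)^2\le\frac12\Big(\frac{mD}{N}\Big)^2\mathcal{D}_{W'}(f).
\]
Inserting $m\le\frac52\theta Ar$ completes the proof.\qed

\begin{remark}
Together with \eqref{eq:ND}, inequality \eqref{eq:count} is the local Poincar\'e inequality for the empirical measure, with a factor of order $r^2/(n\eps^k)$ as in \cite[Corollary~2.11]{GB19}.
\end{remark}

\begin{thebibliography}{vLRH14}

\bibitem[BC16]{BC16} M.~T. Barlow and X.~Chen. Gaussian bounds and parabolic Harnack inequality on locally irregular graphs. \emph{Math. Ann.} 366 (2016).

\bibitem[BN03]{BN03} M.~Belkin and P.~Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. \emph{Neural Comput.} 15 (2003).

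\bibitem[Ber+00]{Ber00} M.~Bernstein, V.~de Silva, J.~C. Langford and J.~B. Tenenbaum. Graph approximations to geodesics on embedded manifolds. Technical report, Stanford University, 2000.

\bibitem[Boy+05]{Boy05} S.~Boyd, A.~Ghosh, B.~Prabhakar and D.~Shah. Mixing times for random walks on geometric random graphs. \emph{Proc. ALENEX/ANALCO}, 2005.

\bibitem[Del99]{Del99} T.~Delmotte. Parabolic Harnack inequality and estimates of Markov chains on graphs. \emph{Rev. Mat. Iberoam.} 15 (1999).

\bibitem[DS91]{DS91} P.~Diaconis and D.~Stroock. Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.} 1 (1991).

\bibitem[Div26]{Div26} V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

\bibitem[GLV25]{GLV25} N.~Garc\'ia Trillos, C.~Li and R.~Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace--Beltrami operators on manifolds. arXiv:2506.00171, 2025.

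\bibitem[GB19]{GB19} F.~G\"obel and G.~Blanchard. Volume doubling condition and a local Poincar\'e inequality on unweighted random geometric graphs. arXiv:1907.03192, version dated July 5, 2019.

\bibitem[GTG26]{GTG26} P.~Gupta, H.-S. Tran and S.~Ghosh. Sampling with graph wavelet kernels: optimality and adaptivity to regularity and geometry. arXiv:2611.29992, 2026.

\bibitem[KL24]{KL24} B.~Klartag and J.~Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324, 2024.

\bibitem[MvG26]{MvG26} S.~Mercer and Y.~van Gennip. Uniform Sobolev inequalities on geometric graphs. arXiv:2607.16948, 2026.

\bibitem[RR25]{RR25} P.~Rosa and J.~Rousseau. Nonparametric regression on random geometric graphs sampled from submanifolds. \emph{J. Mach. Learn. Res.} 26 (2025).

\bibitem[TdSL00]{TdSL00} J.~B. Tenenbaum, V.~de Silva and J.~C. Langford. A global geometric framework for nonlinear dimensionality reduction. \emph{Science} 290 (2000).

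\bibitem[vLRH14]{vLRH14} U.~von Luxburg, A.~Radl and M.~Hein. Hitting and commute times in large random neighborhood graphs. \emph{J. Mach. Learn. Res.} 15 (2014).

\end{thebibliography}
\end{document}
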